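# The Worst-Case Success Rate of Success Visitation Matching in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Success visitation matching (SVM) makes a sparse outcome reward dense by paying, at every step, the clipped log-odds of a discriminator trained on the learner's own successes and failures. It is known to preserve optimal policies under deterministic transitions. We ask how low the success rate can settle when transitions are random, the task is almost always solvable, and the policy and discriminator are in equilibrium. The answer is set by the clipping level $\beta$. If the best policy fails with probability at most $H^{-\alpha}$ over horizon $H$, the worst equilibrium success rate tends to

$$\frac1\beta-\frac1{e^\beta-1}$$

for every $\alpha$ between $1/\beta$ and roughly $e^\beta/\beta^2$, whatever the weight of the process reward. At the published value $\beta=20$, this is 5%, for exponents from $0.05$ to more than a million. A tabular version of the learning loop converges almost surely to success rates arbitrarily close to this value. These results follow from a general theorem that gives, in terms of a convex envelope, the exact power of $H$ by which such a process reward can amplify failure.

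## 1 Introduction

Reinforcement learning (RL) from a binary outcome requires assigning credit across a whole episode. Tsao, Wagenmaker and Levine [1] ease this problem by training a discriminator to separate the state-actions of successful episodes from those of failed ones. Its log-odds, clipped to $[-\beta,\beta]$, is added to the reward, and the discriminator is refit as the policy changes. They prove that with deterministic transitions every maximizer of this SVM reward maximizes the probability of success. They leave stochastic transitions open.

Exact optimality is easily lost under randomness, so the useful question is how much survives. Suppose that some policy almost always succeeds, and that the learner has reached a policy which is optimal for the discriminator trained on its own episodes. *How small can its success rate be?* This is not a one-step calculation. A poor choice late in an episode lowers the reward of the states leading to it. That can make a poorer choice attractive earlier on, which in turn lowers the overall success rate and shifts the reward everywhere.

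In this work, we determine how far this process can go. We first treat any continuous monotone function of the discriminator. We show that the unavoidable failure probability is amplified by a power of the horizon, and we identify the exponent with matching upper and lower bounds. For the clipped log-odds, the exponent jumps at the success rate $J_\beta=1/\beta-1/(e^\beta-1)$. It is at most $1/\beta$ below this rate and at least of order $e^\beta/\beta^2$ above it. SVM therefore secures a success rate near $J_\beta$ under a mild condition on the task, but secures no more unless the task is extraordinarily reliable. We then show that the bad equilibria can be reached by learning, from any initial data.

## 2 Related Work

**Reward shaping from outcomes.** Potential-based shaping preserves optimal policies in every environment [2]. The SVM reward is not potential-based, and its log-odds form comes from adversarial inverse RL [3]. The closest result to ours is the deterministic guarantee [1, Theorem 4.1]. We know of no earlier bound for this reward under stochastic transitions. Wu et al. [4] use a repeatedly refit success probability as a dense reward, and prove consistency of its estimate. For rewards affine in the success probability, the recursion in Appendix A.1 is a time-varying form of the $\kappa$-greedy operator of Efroni et al. [5]. Our subject is the effect of nonlinearity.

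**Imitating successes.** Conditioning on a good outcome can mistake luck for skill [6, 7], although exact success conditioning is a policy improvement step [8]. SVM instead maximizes a reward under the true dynamics, and its failures have a different cause: the learner acquires a preference about *when* the outcome becomes known.

**Utility from beliefs.** Such preferences were studied by Kreps and Porteus [9] and Caplin and Leahy [10]. Our equilibrium is a relative of Kőszegi's personal equilibrium [11]. The use of convex envelopes to value the splitting of a belief is due to Aumann and Maschler [12]; see also Kamenica and Gentzkow [13]. Kleinberg and Oren [14] studied how a planning bias compounds over many steps, in the case of present bias. To our knowledge, the exponent formula and the constant $J_\beta$ are new.

## 3 Preliminaries

We consider finite Markov decision processes (MDPs) with $H$ actions per episode. Transitions may depend on the step, and unreachable step-state pairs are discarded. The final state $s_{H+1}$ determines a failure indicator $F\in\{0,1\}$. Early completion is modeled by an absorbing state, in which the process reward continues to be paid, as in the proof in [1].

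Policies are Markov and may be randomized. We write $J(\pi)=1-\mathbb E^\pi[F]$ for the success rate, and $\epsilon=1-\max_\pi J(\pi)$ for the unavoidable failure probability. Let $u_h^\mu(s)$ and $u_h^\mu(s,a)$ be the probabilities of failure under $\mu$ from a state and from a state-action at step $h$. Put $\ell(u)=\log\frac u{1-u}$.

**The SVM reward.** Let $w_h^+$ and $w_h^-$ be the state-action visitations of successful and failed episodes. SVM adds $\lambda\,\mathrm{clip}_\beta(\log (w_h^+/w_h^-))$ to the outcome reward, where $\lambda>0$ and $\mathrm{clip}_\beta$ truncates to $[-\beta,\beta]$. For data from a policy $\mu$ with $J=J(\mu)\in(0,1)$, Bayes' rule gives

$$\log\frac{w_h^+(s,a)}{w_h^-(s,a)}=\ell(1-J)-\ell\big(u_h^\mu(s,a)\big).$$

We use this formula at unvisited pairs as well, since it is the limit under vanishing exploration. Maximizing the SVM reward is then the same as minimizing

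$$\mathbb E^\pi\Big[\lambda\sum_{h=1}^H\psi\big(u_h^\mu(s_h,a_h)\big)+F\Big]\tag{1}$$

over $\pi$, with $\psi$ equal to

$$\psi_J(u)=\beta+\mathrm{clip}_\beta\big(\ell(u)-\ell(1-J)\big).$$

**Equilibria.** A *link* is a continuous nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=B>0$. For $\psi_J$ we have $B=2\beta$. A policy $\mu$ is a *$\psi$-equilibrium* if $\pi=\mu$ minimizes the cost-to-go in (1) from every step and state. It is an *SVM equilibrium* if $0<J(\mu)<1$ and it is a $\psi_{J(\mu)}$-equilibrium.

The costs are continuous in $\mu$, and the policies that are optimal from every state form a product of simplices. By Kakutani's theorem, an SVM equilibrium therefore exists whenever all policies have success rates in $(0,1)$.

## 4 Equilibria of Success Visitation Matching

A small example shows the mechanism. Take $\beta=20$ and $\lambda=0.05$, and allow one decision, at the first step. A careful action succeeds with probability $0.99$ and reveals the outcome at the end. A gamble succeeds with probability $0.7$ and reveals the outcome at once. Every policy has $J\ge0.7$, so waiting for the careful outcome incurs $\psi_J(0.01)>16$ per step. After the gamble, the expected value of $\psi_J$ is only $0.3\cdot40=12$. Substituting into (1) shows that the gamble is preferred for all $H\ge4$.

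In this section we determine how much can be lost by chaining such decisions.

### 4.1 The Convex Envelope Determines How Failure Compounds

Let $g$ be the largest convex function below a link $\psi$. Remaining uncertain at failure probability $u$ incurs $\psi(u)$ per step, while the best partial revelation of the outcome incurs $g(u)$. For $x\in[0,1)$, define

$$K(x)=\inf\big\{K\ge1:\ \psi(u)-g(x)\le K\,\big(g(u)-g(x)\big)\ \text{ for all }u\in[x,1]\big\}.$$

Here $\inf\emptyset=\infty$. In particular, $K(x)=\infty$ unless $\psi(x)=g(x)$.

**Theorem 4.1.** *Fix a link $\psi$ and a weight $\lambda>0$.*

*(a) In every MDP, every $\psi$-equilibrium with failure probability $y$ satisfies, for every $x$ with $K(x)<\infty$,*

$$g(y)-g(x)\le\big(B-g(x)\big)\,\epsilon\,(1+\lambda BH)^{K(x)-1}.$$

*(b) Let $y\in(0,1)$ and $\theta>0$, and suppose that $K(x)>1+\theta$ for all $x\in[0,y]$. For all large $H$, there is an MDP with $\epsilon\le H^{-\theta+o(1)}$ that has a $\psi$-equilibrium with failure probability exactly $y$.*

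The proof is in Appendix A. To see that the two parts match, set

$$\kappa(y)=\inf_{x<y}K(x)-1.$$

Suppose that $g(y)>0$ and $\kappa(y)<\infty$, and exclude the boundary case $K(y)<1+\kappa(y)$. Then *the smallest $\epsilon$ compatible with equilibrium failure probability $y$ is $H^{-\kappa(y)+o(1)}$*. For SVM with $\beta\ge3$, Lemmas B.1 and B.2 show that these conditions hold at every success rate other than $J_\beta$.

The MDP in part (b) is a ladder. On each rung, the learner can gamble or can try to descend to a safer rung. Descending all the way almost always succeeds, but it passes through states where the learner expects itself to gamble.

### 4.2 The Clipping Level Determines the Worst-Case Success Rate

For SVM, the link itself depends on the equilibrium success rate. Define

$$J_\beta=\frac1\beta-\frac1{e^\beta-1},\qquad \rho_\beta=\Big(\frac{\sinh(\beta/2)}{\beta/2}\Big)^2,$$

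and, for $J\in[J_\beta,1)$,

$$\frac1{\rho(J)}=\inf_{r>0}\ \min(r,2\beta)\Big(\frac{1-J}{1-J+Je^\beta}+\frac1{e^r-1}\Big).$$

For $\beta\ge3$, the function $\rho$ increases continuously and strictly from $\rho_\beta$ to $\infty$ (Lemma B.1). Let $\underline J_H(\alpha)$ be the infimum of $J(\mu)$ over all SVM equilibria of all MDPs with horizon $H$ and $\epsilon\le H^{-\alpha}$.

**Theorem 4.2.** *Fix $\beta\ge3$ and $\lambda>0$.*

*(a) If $\eta:=\epsilon\,(1+2\lambda\beta H)^{1/\beta}<1/2$, then every SVM equilibrium $\mu$ satisfies*

$$\ell\big(J(\mu)\big)\ge\ell(J_\beta)-\frac{\beta\eta}{1-\eta}.$$

*(b) As $H\to\infty$,*

$$\underline J_H(\alpha)\longrightarrow\begin{cases}0,&0<\alpha<\frac1{2e\beta-1},\\[2pt] J_\beta,&\frac1\beta<\alpha\le\rho_\beta-1,\\[2pt] \rho^{-1}(1+\alpha),&\alpha>\rho_\beta-1.\end{cases}$$

*The first threshold is sharp: $\liminf_H\underline J_H(\alpha)>0$ for every $\alpha>\frac1{2e\beta-1}$.*

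The proof is in Appendix B. At the clipping level $20$ reported in [1], the collapse threshold is about $0.0093$. The plateau is at $J_{20}\approx0.05$ and covers $0.05<\alpha\le1.2\times10^6$. In the limit, a task that can be solved with failure probability $1/H$ thus has the same guarantee as one that can be solved with failure probability $H^{-1000}$.

The constant has a geometric origin. The link $\psi_J$ is flat up to its lower clipping point. When $J>J_\beta$, its envelope leaves that corner along a straight line that passes strictly below $\psi_J(1-J)$, and a ladder can climb to $1-J$. At $J=J_\beta$, the line becomes tangent at $1-J$. The resulting contact point obstructs the ladder.

### 4.3 The Learning Loop Reaches the Worst Case

A bad equilibrium would matter little if learning avoided it. We therefore consider a tabular version of [1, Algorithm 1] with exact policy optimization. Before episode $k$, it computes the count-based SVM reward from all episodes so far, including any finite initial batch from the same MDP. A planner with access to the transitions returns a policy $\pi_k$ that is optimal for this reward from every step and state. Until both outcomes have been observed, $\pi_k$ is arbitrary. The episode follows $\pi_k$, except that each action is replaced by a uniformly random one with probability $k^{-1/H}$.

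If this loop converges to a policy with success rate in $(0,1)$, that policy is an SVM equilibrium (Appendix C.1), so Theorem 4.2 applies to it. The next result shows that the second and third limits in that theorem cannot be improved for the loop.

**Theorem 4.3.** *Fix $\beta\ge3$, $\lambda>0$, $J\in(J_\beta,1)$ and $0<\theta<\rho(J)-1$. For all large $H$, there is an MDP with $\epsilon\le H^{-\theta+o(1)}$ in which every SVM equilibrium has success rate $J$. In this MDP, $J(\pi_k)\to J$ almost surely, for every initial batch.*

The proof is in Appendix C. In particular, initializing with episodes from an optimal policy does not help.

### 4.4 Understanding the Guarantee

**What if the task can be solved with certainty?** Every $\psi_J$ has $K(0)<\infty$ and $g(1-J)>0$ (Appendix B.1). Theorem 4.1(a) therefore rules out all equilibria with $0<J<1$ when $\epsilon=0$, even if the transitions are random.

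**Which links have a guarantee that is free of the horizon?** Exactly the convex ones do. For a convex link, $K(0)=1$ and hence $\psi(y)\le B\epsilon$. Otherwise there is a $y$ with $\psi(y)>g(y)$, and $K(x)\ge\psi(y)/g(y)>1$ for all $x\le y$. Theorem 4.1(b) then sustains failure probability $y$ while $\epsilon\to0$.

**Does the functional form matter?** Among several transformations of the discriminator $f=w^+/(w^++w^-)$, the log-odds generally performed best in the experiments of [1]. In the worst case, the untransformed discriminator is much safer.

**Corollary 4.4.** *Replace the SVM bonus by $\lambda f$. If $\epsilon<1/2$, every equilibrium has success rate above $1/2$, for all $H$ and $\lambda$. For every $\alpha>0$, the worst equilibrium success rate under $\epsilon\le H^{-\alpha}$ tends to $(1+\alpha)/(2+\alpha)$.*

The proof is in Appendix D. At $\alpha=1$ this gives $2/3$, compared with $0.05$ for the log-odds clipped at $20$.

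## 5 Conclusion

We have found the exponent by which a discriminator-based process reward can amplify failure. For SVM, it yields a worst-case success rate of $1/\beta-1/(e^\beta-1)$ across a very wide range of tasks.

Our analysis is undiscounted and uses a separate discriminator at each step, as does the theory in [1]. The guarantees concern equilibria with a positive success rate, and we make no claim about runs that fail to converge or whose success rate tends to zero. We have not evaluated the limit of $\underline J_H(\alpha)$ in the window $1/(2e\beta-1)\le\alpha\le1/\beta$. Finally, the ladders are worst-case constructions and may need very long horizons. Whether similar traps arise in robotic tasks is an empirical question.

## A Proof of Theorem 4.1

We use standard facts about the envelope. It is continuous and nondecreasing, with $g(0)=0$, $g(1)=B$ and $g(u)\le Bu$. Also, $g(z)$ is the minimum of $\int\psi\,d\nu$ over distributions $\nu$ on $[0,1]$ with mean $z$. Throughout, $n=H-h+1$ is the number of actions remaining at step $h$.

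### A.1 The guarantee

Let $\mu$ be a $\psi$-equilibrium, and drop the superscript from $u^\mu$. Let $C_h(s)$ be the optimal cost-to-go in (1). Set

$$M_n=\lambda n+1/B,\qquad W_h=C_h/M_n,\qquad p_n=\lambda/M_n=1-M_{n-1}/M_n.$$

Thus $W_{H+1}=BF$. We also put $u_{H+1}=F$.

The cost $C_h(s)$ is attained by $\mu$. Under $\mu$, started from $s$ at step $h$, each $u_i(s_i,a_i)$ with $i\ge h$ has mean $u_h(s)$. Jensen's inequality gives $C_h(s)\ge\lambda n\,g(u_h(s))+u_h(s)$, and hence

$$g(u_h(s))\le W_h(s).\tag{2}$$

Fix any action $a$, and write $\bar W=\mathbb E[W_{h+1}(s_{h+1})\mid s,a]$. By (2) at step $h+1$ and convexity, $g(u_h(s,a))\le\bar W$. The Bellman inequality reads

$$W_h(s)\le p_n\,\psi(u_h(s,a))+(1-p_n)\bar W.$$

Now put $c=g(x)$ and $K=K(x)<\infty$. We have

$$\psi(u)-c\le K\,(g(u)-c)_+\qquad\text{for all }u\in[0,1].$$

For $u\ge x$, this is the definition of $K$. For $u<x$, it follows from $\psi(u)\le\psi(x)=c$. Combining these inequalities and applying Jensen's inequality once more,

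$$(W_h(s)-c)_+\le\big(1+(K-1)p_n\big)\,\mathbb E\big[(W_{h+1}(s_{h+1})-c)_+\mid s,a\big].$$

This holds for every action, so we may iterate it along a policy with failure probability $\epsilon$. That policy has $\mathbb E(BF-c)_+=(B-c)\epsilon$. Since $p_n\le\log(M_n/M_{n-1})$, the product of the factors is at most $(M_H/M_0)^{K-1}=(1+\lambda BH)^{K-1}$. Finally, (2) and convexity give $g(y)-c\le\mathbb E(W_1(s_1)-c)_+$. This proves part (a). ∎

### A.2 The ladder

We give the construction for a family of links, which Appendix C will need. Let $\Psi$ be a family of links with a common $B$ that is equicontinuous on compact subsets of $(0,1)$. Suppose we have $\theta,\gamma>0$ and levels $0=z_0<z_1<\dots<z_m<1$ such that, for every $\psi\in\Psi$ and every $j\ge1$,

$$\psi(z_j)-g(z_j)\ge\theta\big(g(z_j)-g(z_{j-1})\big)+3\gamma.\tag{3}$$

Fix $y\in(0,z_m]$ and integers $N$ and $n_0\ge\max(2,2\theta)$. The *ladder MDP* is as follows.

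- There is a *waiting state* for each $v\in\{0,1/N,\dots,1\}$. It has one action, persists until the end, and then fails with probability $v$.
- There are *rungs* $1,\dots,m$. Rung $0$ means the waiting state $v=0$.
- Rung $j\ge1$ has one *gamble* for each distribution $\nu$ on the grid with mean $z_j$ and at most two atoms. It moves to a waiting state drawn from $\nu$. At the last step, it simply fails with probability $z_j$.
- When $n\ge n_0$, rung $j\ge1$ also has a *careful* action. This moves to rung $j-1$ with probability $\theta/n$ and otherwise stays.
- The episode starts on rung $m$ with probability $y/z_m$, and otherwise on rung $0$.

Every policy has failure probability in $(0,y]$. All policies that always gamble have failure probability $y$, and they share the same function $u_h(s,a)$, which we call $u^\circ$.

**Lemma A.1.** *There are $N$ and $n_0$, independent of $H$, such that the following hold.*

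*(i) The ladder has $\epsilon\le H^{-\theta+o(1)}$.*

*(ii) For every $\psi\in\Psi$, under per-step costs $\lambda\psi(u^\circ)$ and terminal cost $F$, the optimal action-value of the careful action exceeds that of the best gamble by at least $\lambda\gamma$ wherever it is available.*

*Proof.* Let $G_j$ be the least value of $\int\psi\,d\nu$ among gambles on rung $j$, and put $G_0=0$. The gambles include all extreme points of the set of grid distributions with mean $z_j$, so $G_j$ is also the minimum over that set.

Take $N$ with $z_m+1/N\le1$, and a distribution attaining $g(z_j+1/N)$. Round it down to the grid, and then move mass to $0$ until its mean is $z_j$. Neither operation increases $\int\psi$. By convexity,

$$g(z_j)\le G_j\le g(z_j+1/N)\le g(z_j)+\frac B{N(1-z_m)}.$$

For large $N$, (3) therefore gives, uniformly over $\Psi$,

$$\psi(z_j)-G_j-\theta(G_j-G_{j-1})\ge2\gamma.\tag{4}$$

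With $n$ actions remaining, the best gamble on rung $j$ costs

$$\Gamma_n(j)=\lambda\psi(z_j)+\lambda(n-1)G_j+z_j.$$

Acting carefully once and then taking the best gamble costs more than this by

$$\lambda\psi\Big(z_j-\frac\theta n(z_j-z_{j-1})\Big)-\lambda G_j-\frac\theta n\big(\Gamma_{n-1}(j)-\Gamma_{n-1}(j-1)\big).$$

As $n\to\infty$, this converges uniformly over $\Psi$ to $\lambda$ times the left side of (4). Choose $n_0$ so that it is at least $\lambda\gamma$ for all $n\ge n_0$ and all $j\ge1$. Induction on $n$ then shows that $\Gamma_n(j)$ is the optimal cost-to-go, which proves (ii).

For (i), act carefully whenever possible. Failure requires $X<m$, where $X$ is a sum of independent Bernoulli variables with means $\theta/n$ for $n_0\le n\le H$. Taking $\zeta=1/\log H<1$,

$$\mathbb P(X<m)\le\zeta^{-m}\,\mathbb E\,\zeta^X\le\zeta^{-m}e^{-(1-\zeta)\theta\log(H/n_0)}\le e^\theta(\log H)^m(n_0/H)^\theta.\qquad∎$$

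**Concluding the proof.** For part (b), take $\Psi=\{\psi\}$. Call a level *reachable* if it ends a finite increasing sequence, starting at $z_0=0$, in which each step satisfies

$$\psi(z_j)-g(z_j)>\theta\big(g(z_j)-g(z_{j-1})\big).$$

Such levels are below $1$, because $\psi(1)=g(1)$. Let $x$ be the supremum of the reachable levels, and suppose that $x\le y$.

Since $K(x)>1+\theta$, some $u\ge x$ satisfies $\psi(u)-g(u)>\theta(g(u)-g(x))$. By continuity we may take $u>x$, and we may replace $x$ in this inequality by a nearby reachable level. Then $u$ is reachable, which is a contradiction.

Some reachable level therefore exceeds $y$, and its sequence satisfies (3) for some $\gamma>0$. By Lemma A.1, always taking the best gamble is the required equilibrium. ∎

## B Proof of Theorem 4.2

Write $y=1-J$, and let $g_J$ and $K_J$ be the envelope and the function $K$ of the link $\psi_J$. The clipping points $u_\pm$ satisfy $\ell(u_\pm)=\ell(y)\pm\beta$. In particular, $u_-=(1-J)/(1-J+Je^\beta)$.

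### B.1 The envelope above the threshold

For $u>u_-$, put $r=r(u)=\ell(u)-\ell(u_-)\in(0,\infty]$. Then $\psi_J(u)=\min(r,2\beta)$ and $r(y)=\beta$. Direct calculation gives

$$u-u_-=u(1-u_-)(1-e^{-r}),\qquad \frac{u_-}u=u_-(1-e^{-r})+e^{-r}.\tag{5}$$

It follows that

$$\frac{\psi_J(u)}{u-u_-}=\frac{S_J(r)}{u_-(1-u_-)},\qquad\text{where}\quad S_J(r)=\min(r,2\beta)\Big(u_-+\frac1{e^r-1}\Big).$$

Set $S_J(0)=1$ and $S_J(\infty)=2\beta u_-$. Then $S_J(r)$ is positive and jointly continuous in $(J,r)\in(0,1)\times[0,\infty]$.

Let $c_J=\min_rS_J(r)/(u_-(1-u_-))$. The convex function $c_J(u-u_-)_+$ lies below $\psi_J$. Hence, for every $J\in(0,1)$,

$$g_J(y)\ge c_J(y-u_-)>0,\qquad K_J(0)\le\frac{\max S_J}{\min S_J}.\tag{6}$$

**Lemma B.1.** *Let $\beta\ge3$.*

*(i) For $J\ge J_\beta$, we have $\max S_J=1$ and $\min S_J=1/\rho(J)$. The function $\rho$ increases continuously and strictly from $\rho_\beta\ge2$ to $\infty$.*

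*(ii) For $J=J_\beta$, the tangent to $\psi_J$ at $y$ lies below $\psi_J$ on $[0,1]$.*

*(iii) For $J>J_\beta$, there is a $v>y$ with $\psi_J(v)=g_J(v)$ such that $g_J(u)=c_J(u-u_-)_+$ on $[0,v]$. Moreover, $\psi_J>g_J$ on $(u_-,y]$. We have $K_J=\rho(J)$ on $[0,u_-]$ and $K_J=\infty$ on $(u_-,y]$.*

*Proof.* The function $r/(e^r-1)=\frac r2\coth\frac r2-\frac r2$ is strictly convex. So $S_J$ is strictly convex on $[0,2\beta]$, and it is decreasing on $[2\beta,\infty]$. Differentiating,

$$S_J'(\beta)=u_--u_*,\qquad\text{where}\quad u_*=\frac{(\beta-1)e^\beta+1}{(e^\beta-1)^2}.$$

Substitution shows that $u_-=u_*$ when $J=J_\beta$. Since $u_-$ decreases strictly in $J$, we have $S_J'(\beta)<0$ exactly when $J>J_\beta$.

At $J=J_\beta$ we have $S_J(\beta)=\beta^2e^\beta/(e^\beta-1)^2=1/\rho_\beta$. We also have $S_J(\infty)\ge S_J(\beta)$, because $u_*\ge1/(e^\beta-1)$. Thus $r=\beta$ is a global minimizer. The line $c_J(u-u_-)$ then lies below $\psi_J$ and touches it at $y$, which proves (ii).

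Next, $\rho_\beta\ge\rho_3=(e^3-2+e^{-3})/9>2$. For $J\ge J_\beta$ this gives $S_J(2\beta)\le2S_J(\beta)\le2/\rho_\beta<1$, so $\max S_J=S_J(0)=1$. The minimum is attained at some $r\ge\beta$, where $S_J(r)$ is strictly decreasing in $J$. It is at most $2\beta u_-$, which tends to $0$ as $J\to1$. This proves (i).

For $J>J_\beta$, every minimizer of $S_J$ exceeds $\beta$. Let $v>y$ correspond to one of them. The minorant $c_J(u-u_-)_+$ touches $\psi_J$ on $[0,u_-]$ and at $v$, so it equals $g_J$ on $[0,v]$. On $(u_-,y]$, it follows that

$$\psi_J(u)/g_J(u)=S_J(r(u))/\min S_J>1.$$

This ratio tends to $\rho(J)$ as $u\downarrow u_-$. Together with (6), this proves (iii). ∎

### B.2 The envelope below the threshold

**Lemma B.2.** *Let $\beta\ge3$ and $J\le J_\beta$. Put $x_0=1-J_\beta$ and $\Delta=\ell(J_\beta)-\ell(J)\ge0$. Then*

$$g_J(y)=\beta,\qquad g_J(x_0)=(\beta-\Delta)_+.$$

*There is a number $\delta=\delta(J)\in(0,4e^{-2}]$, tending to $1/e$ as $J\to0$, such that for all $x\le y$,*

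$$K_J(x)\ge1+\frac\delta{2\beta-\delta-g_J(x)},$$

*with equality for $x\in[x_0,y]$.*

*Proof.* Let $L(u)=\beta+\ell(u)-\ell(y)$ be the unclipped link, and let $T_x$ be its tangent at $x$. Note that $y\ge x_0>2/3$ and that $L$ is convex on $[1/2,1)$.

The quantity $T_x(1)=L(x)+1/x$ increases on $(1/2,1)$. It is below $2\beta$ at $x=y$ and above $2\beta$ at $x=u_+$. Let $\tau\in(y,u_+)$ be the point with $T_\tau(1)=2\beta$.

When $J=J_\beta$, Lemma B.1(ii) gives $T_{x_0}\le\max(L,0)$. For smaller $J$, both $T_{x_0}$ and $L$ are lowered by $\Delta$, so the inequality persists.

Now let $x\in[x_0,\tau]$. Convexity gives $T_x\le L$ on $[x_0,1)$ and $T_x\le T_{x_0}$ on $[0,x_0]$. Also, $T_x\le T_x(1)\le2\beta$ on $[0,1]$. Hence $T_x\le\psi_J$ everywhere. It follows that $g_J(x)=\psi_J(x)$, where both sides are zero if $L(x)<0$. This gives the two stated values of $g_J$. Since $T_\tau$ touches $\psi_J$ at $\tau$ and at $1$, we also have $g_J=T_\tau$ on $[\tau,1]$.

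Define $\delta=2\beta-g_J(u_+)$. Using $\ell(u_+)-\ell(\tau)=1/\tau$,

$$\delta=\frac{1-u_+}{\tau(1-\tau)}=u_+\,\tau^{-2}e^{-1/\tau}\le4e^{-2}.$$

As $J\to0$, both $\tau$ and $u_+$ tend to $1$, so $\delta\to1/e$.

Testing the definition of $K_J(x)$ at $u=u_+$ gives the lower bound. For $x\in[x_0,y]$, this is the only constraint that binds. Indeed, $\psi_J=g_J$ on $[x,\tau]$. On $[\tau,u_+]$, the link is convex and the envelope is affine, so it suffices to check the endpoints. On $[u_+,1]$, the link is constant and the envelope increases. ∎

### B.3 Concluding the proof

**Part (a).** Only $J<J_\beta$ needs consideration. Since $g_J(x_0)\le\beta$, $\delta<3/4$ and $\beta\ge3$, Lemma B.2 gives

$$K_J(x_0)-1\le\frac\delta{\beta-\delta}\le\frac1\beta.$$

Put $D=\min(\Delta,\beta)$. Theorem 4.1(a) at $x_0$ yields $D\le(\beta+D)\eta$. Hence $D\le\beta\eta/(1-\eta)<\beta$, so $D=\Delta$ and the claim follows.

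**Case 1: the collapse threshold.** As $J\to0$, we have $\delta/(2\beta-\delta)\to1/(2e\beta-1)$. Suppose that $\alpha$ is below this limit. For every sufficiently small $J$, Lemma B.2 provides a $\theta>\alpha$ with $K_J>1+\theta$ on $[0,y]$. Theorem 4.1(b) gives $\limsup_H\underline J_H(\alpha)\le J$, so the limit is $0$.

Suppose instead that $\alpha$ is above this limit. There are $\alpha'<\alpha$ and $J_0>0$ such that $g_J(x_0)=0$ and $K_J(x_0)\le1+\alpha'$ for all $J\le J_0$. An equilibrium with such a success rate would force $1/2\le H^{-\alpha}(1+2\lambda\beta H)^{\alpha'}$, which fails for large $H$.

**Case 2: $1/\beta<\alpha\le\rho_\beta-1$.** Part (a) gives $\liminf_H\underline J_H(\alpha)\ge J_\beta$. Every $J>J_\beta$ has $\rho(J)>1+\alpha$, so Lemma B.1(iii) and Theorem 4.1(b) give $\limsup_H\underline J_H(\alpha)\le J$.

**Case 3: $\alpha>\rho_\beta-1$.** The same construction gives $\limsup_H\underline J_H(\alpha)\le\rho^{-1}(1+\alpha)$. For the other direction, fix $J_2\in(J_\beta,\rho^{-1}(1+\alpha))$.

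By (6), Lemma B.1(i) and continuity, there are $J_1\in(0,J_\beta)$ and $\alpha'<\alpha$ such that $K_J(0)\le1+\alpha'$ for all $J\in[J_1,J_2]$. By (6), $g_J(1-J)$ is bounded away from zero on this interval. For large $H$, Theorem 4.1(a) at $x=0$ therefore excludes all success rates in $[J_1,J_2]$. Since $\alpha>1>1/\beta$, part (a) excludes those below $J_1$. ∎

## C Proof of Theorem 4.3

### C.1 Consistency of the counts

Let $\hat J_k$ be the fraction of stored episodes that succeeded. Let $\hat u_k$ be the fraction that failed among those visiting a given triple $(h,s,a)$. Once the triple and both outcomes have been observed, the count-based cost is exactly $\lambda\psi_{\hat J_k}(\hat u_k)$.

Given the past, episode $k$ visits each triple with probability at least a constant times $1/k$. By the conditional Borel–Cantelli lemma, every triple is visited infinitely often.

At successive visits, the failure labels minus their conditional means are bounded martingale differences. The conditional mean in episode $k$ is within $Hk^{-1/H}$ of $u_h^{\pi_k}(s,a)$. By the martingale strong law, almost surely,

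$$u_h^{\pi_k}(s,a)\to u\ \Longrightarrow\ \hat u_k\to u,\qquad\text{and}\qquad \hat J_k-\frac1k\sum_{i\le k}J(\pi_i)\to0.\tag{7}$$

If $\pi_k\to\mu$ with $0<J(\mu)<1$, the empirical costs thus converge to those generated by $\mu$. Optimality passes to the limit, so $\mu$ is an SVM equilibrium.

### C.2 One ladder for all higher success rates

The link moves during learning, so the trap must work for every success rate that the learner might have.

**Lemma C.1.** *If $J'\ge J>J_\beta$ and $z\in(u_-,y]$, where $u_-$ and $y$ refer to $J$, then*

$$\frac{g_{J'}(z)}{\psi_{J'}(z)}\le\frac{g_J(z)}{\psi_J(z)}.$$

*Proof.* Take $v$ from Lemma B.1(iii). Put $r=r(z)\le\beta$, $R=r(v)>\beta$ and $d=\ell(J')-\ell(J)\ge0$. Define $\omega(t)=\min(t,2\beta)/(1-e^{-t})$, with $\omega(\infty)=2\beta$.

Bound $g_{J'}(z)$ by the chord from the lower clipping point of $\psi_{J'}$ to $v$. By the first identity in (5),

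$$\frac{g_{J'}(z)}{\psi_{J'}(z)}\le\frac zv\cdot\frac{\omega(R+d)}{\omega(r+d)},$$

with equality when $d=0$. It remains to show that the last fraction is at most $\omega(R)/\omega(r)$.

On $(0,2\beta)$, we have $(\log\omega)'(t)=1/t-1/(e^t-1)$, which is positive. It is also decreasing, since $2\sinh(t/2)>t$. Beyond $2\beta$, the function $\omega$ decreases.

If $r+d\le2\beta$, these facts show that $\omega(R+d')/\omega(r+d')$ is nonincreasing for $d'\in[0,d]$.

If $r+d>2\beta$, the fraction is at most $1$, and it suffices to check that $\omega(R)\ge\omega(r)$. For $R\le2\beta$, this follows from monotonicity. For $R>2\beta$, it follows from $\omega(R)\ge2\beta\ge r+1\ge\omega(r)$. ∎

Let $\Psi=\{\psi_{J'}:J\le J'<1\}$. This family is equicontinuous on compact subsets of $(0,1)$, because clipping is 1-Lipschitz.

Since $\theta<\rho(J)-1$, the proof of Lemma B.1(iii) provides $z_1\in(u_-,y)$ with $\psi_J(z_1)>(1+\theta)g_J(z_1)$. Choose $\gamma>0$ such that

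$$\psi_J(z_1)-(1+\theta)g_J(z_1)\ge3\gamma,\qquad \psi_J-g_J\ge4\gamma\ \text{ on }[z_1,y].$$

By Lemma C.1 and $\psi_{J'}\ge\psi_J$, both inequalities also hold with $J'$ in place of $J$, for every $J'\in[J,1)$.

Each $g_{J'}$ is convex with values in $[0,2\beta]$, so it is $2\beta/(1-y)$-Lipschitz on $[0,y]$. Choose $z_1<\dots<z_m=y$ with spacing at most $\gamma(1-y)/(2\beta\theta)$. Then (3) holds for all of $\Psi$. We use the corresponding ladder from Lemma A.1. It has $\epsilon\le H^{-\theta+o(1)}$, and every policy in it has success rate in $[J,1)$.

### C.3 Concluding the proof

**Equilibria.** The link of any SVM equilibrium belongs to $\Psi$. If the equilibrium gambles at all steps after $h$, then its failure probabilities agree with $u^\circ$ at step $h$ and later. Lemma A.1(ii) then forces it to gamble at step $h$. By backward induction, it always gambles and has success rate $J$.

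**The learning loop.** We show by backward induction on $h$ that, almost surely, $\pi_k$ gambles on every rung at all steps from $h$ onward, for all large $k$. At the last step, only gambles are available.

Suppose the claim holds for $h+1$. By (7), $\hat u_k\to u^\circ$ at all steps from $h$ onward, and $\liminf_k\hat J_k\ge J$. Put $J'_k=\max(\hat J_k,J)$, so that $\psi_{J_k'}\in\Psi$. Wherever $0<u^\circ<1$,

$$\big|\psi_{\hat J_k}(\hat u_k)-\psi_{J'_k}(u^\circ)\big|\le\big|\ell(\hat u_k)-\ell(u^\circ)\big|+\big|\ell(\hat J_k)-\ell(J'_k)\big|\longrightarrow0.$$

The values $u^\circ\in\{0,1\}$ occur only at the waiting states $0$ and $1$. There $\hat u_k=u^\circ$, and the two costs agree exactly.

The planner's optimal action-values at step $h$ therefore differ by $o(1)$ from those under the costs $\lambda\psi_{J_k'}(u^\circ)$. Under the latter, the best gamble beats the careful action by at least $\lambda\gamma$. So $\pi_k$ eventually gambles at step $h$, which completes the induction. Hence $J(\pi_k)=J$ for all large $k$, almost surely. ∎

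## D Proof of Corollary 4.4

By Bayes' rule, the bonus $\lambda f$ corresponds to the link

$$\psi(u)=1-f=\frac{Ju}{Ju+(1-J)(1-u)},$$

which has $B=1$ and $\psi(1-J)=1/2$.

**Case 1: $J\le1/2$.** The link is convex, so $K(0)=1$, and Theorem 4.1(a) gives $\epsilon\ge1/2$. This proves the first claim.

**Case 2: $J>1/2$.** The link is strictly concave, so $g(u)=u$. Thus $K(0)=\psi'(0)=J/(1-J)$, and $K=\infty$ on $(0,1)$. Theorem 4.1(a) gives

$$1-J\le\epsilon\,(1+\lambda H)^{(2J-1)/(1-J)}.$$

The exponent increases in $J$ and equals $\alpha$ at $J=(1+\alpha)/(2+\alpha)$. Under $\epsilon\le H^{-\alpha}$, all success rates up to any fixed smaller value are therefore excluded for large $H$. By Theorem 4.1(b), every fixed larger value below $1$ is attained for large $H$. ∎
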